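\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\TX}[1]{\overline{T}_{X,#1}}
\newcommand{\TY}[1]{\overline{T}_{Y,#1}}
\newcommand{\muX}[1]{\widetilde{\mu}_{X,#1}}
\newcommand{\muY}[1]{\widetilde{\mu}_{Y,#1}}
\newcommand{\leIFR}{\leq_{s\text{-}\mathrm{IFR}}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of the iterated failure rate ordering within Gamma and Weibull distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $s$-IFR order compares two lifetime distributions through the relative convexity of their repeatedly integrated tails. Arab and Oliveira established this order within the Gamma and the Weibull families by a case by case study of sign variations. We give a shorter proof, in which a single chord that violates strict convexity is turned into a contradiction by the mean value theorem. For both families the argument ends with the same elementary function. It shows, for every integer $s\geq 1$ and all positive parameters, that a Gamma (or Weibull) distribution is more $s$-IFR than another one of the same family if and only if its shape parameter is at least as large.
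\end{abstract}

\section{Introduction}
A standard way of saying that one lifetime ages faster than another is to require that the increasing map which carries the first distribution to the second be convex. This is the convex transform order of van Zwet~\cite{vZ64}, who proved that it ranks the Gamma distributions by their shape parameter. Accounts of its role in reliability are given by Barlow and Proschan~\cite{BP75} and by Shaked and Shanthikumar~\cite{SS07}. Averous and Meste~\cite{AM89} and Fagiuoli and Pellerey~\cite{FP93} studied ageing through the distributions obtained by repeatedly integrating and normalizing a tail. The convex transform order between these iterated distributions is the $s$-IFR order of Nanda, Hazra, Al-Mutairi and Ghitany~\cite{NHAG17}. It is hard to verify directly, because iterated tails can seldom be inverted.

Arab and Oliveira~\cite{AO} gave a sign variation criterion for this order. They went on to prove that, within the Gamma or the Weibull family, a distribution with shape $\alpha'$ is more $s$-IFR than one with shape $\alpha$ when $\alpha'>\alpha>1$ or $\alpha'>1>\alpha$. In the first range, they compare one distribution with all the affine changes $x\mapsto ax+b$ of the other. This leads to four cases for the Gamma family and two for the Weibull family, which are settled by computing limits at the endpoints, locating roots and listing the possible sequences of signs. In the second range they pass through the exponential distribution, using the monotonicity of the failure rates, its preservation under iteration, and the transitivity of the order.

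Arab, Hadjikyriakou and Oliveira~\cite[Theorem~6.1]{AHO20} later showed that the lines with $b<0$, which are the most troublesome, may be ignored once the corresponding star-shaped order has been verified. They also showed that the $1$-IFR order does not imply the $2$-IFR order \cite[Proposition~5.2]{AHO20}, so there is no general reduction to $s=1$. For $s=1$, Arab, Oliveira and Wiklund~\cite{AOW21} organized the method as an algebra of sign patterns and applied it to the Beta family.

Our purpose is to prove the ordering results of \cite{AO} without the case analysis. The ingredients are known. Comparison with straight lines is used in \cite{NHAG17,AO}, and the use of logarithms and of the sign at the origin comes from \cite{AO}. The restriction to $b\geq0$ is the idea of \cite{AHO20}, and Lemma~\ref{lem:rolle} is a form of the classical variation diminishing property of integration (see Karlin~\cite{Kar68}). The simplification comes from two changes. First, instead of listing the sign sequences a density may pass on to its tails, we start from one bad chord and follow three or four points down to the density or the first tail. Second, we differentiate until the normalizing constants have disappeared and the line enters only through $b/a$. Both families then lead to the same function, whose sign is read from one formula. The only distinction that remains is between $b=0$ and $b>0$, and no result from the papers above is used.

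The proof covers all $\alpha'>\alpha>0$ and gives strict convexity. The range $\alpha<\alpha'<1$ is not treated in the arXiv version of \cite{AO}. We have not consulted the journal version or its corrigendum, and claim no priority for that range. Statement numbers in \cite{AO,AHO20} refer to the arXiv versions.

Section~\ref{sec:def} recalls the definitions. Section~\ref{sec:ord} proves a sufficient condition for the order that does not depend on $s$, and also derives the general criterion of \cite{AO}. Section~\ref{sec:app} deals with the Gamma and Weibull distributions.

\section{Definitions and a basic identity}
\label{sec:def}
Throughout, $X$ and $Y$ are nonnegative random variables with densities $f_X$ and $f_Y$, and $s\geq1$ is an integer.

\begin{definition}
\label{def:iter}
Put $\TX{0}=f_X$. The iterated tails of $X$ are given, for $j\geq1$ and $x\geq0$, by
$$
\TX{j}(x)=\frac{1}{\muX{j-1}}\int_x^\infty\TX{j-1}(t)\,dt,
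\qquad
\muX{j-1}=\int_0^\infty\TX{j-1}(t)\,dt .
$$
\end{definition}

Whenever we write $\TX{j}$, the constants involved are assumed finite. By Tonelli's theorem this holds for every $j$ if all moments of $X$ are finite, as they are for Gamma and Weibull distributions. For $j\geq1$, the function $\TX{j}$ is continuous and decreases from $1$ to $0$, strictly so if $f_X>0$ on $(0,\infty)$.

\begin{definition}
If $f_X$ is positive and differentiable on $(0,\infty)$, put
$$
r_{X,j}(x)=-\bigl(\log\TX{j}\bigr)'(x),\qquad x>0,\quad j\geq0 .
$$
We call $X$ $s$-IFR when $r_{X,s}$ is nondecreasing, and $s$-DFR when it is nonincreasing.
\end{definition}

Thus $r_{X,1}$ is the usual failure rate, and $r_{X,0}=-f_X'/f_X$ is the function used by Glaser~\cite{Gla80} to study it.

\begin{definition}
\label{def:order}
We say that $X$ is more $s$-IFR than $Y$, and write $X\leIFR Y$, when $c_s=\TY{s}^{-1}\circ\TX{s}$ is convex.
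\end{definition}

Here $c_s$ is considered on the interval where $0<\TX{s}<1$, and the definition presupposes that $\TY{s}$ takes each value in $(0,1)$ only once. If both densities are positive on $(0,\infty)$, then $c_s$, with $c_s(0)=0$, is an increasing bijection of $[0,\infty)$.

Given $a>0$, $b\in\mathbb{R}$ and $0\leq k\leq s$, we write, as in \cite{AO},
$$
H_k(x)=A_k\,\TY{s-k}(x)-B_k\,\TX{s-k}(ax+b),
$$
where $A_k=1/\prod_{i=1}^k\muY{s-i}$ and $B_k=a^k/\prod_{i=1}^k\muX{s-i}$ are positive constants. In particular, $H_0(x)=\TY{s}(x)-\TX{s}(ax+b)$. For $k<s$, Definition~\ref{def:iter} and an affine change of variable give
\begin{equation}
\label{eq:int}
H_k(x)=\int_x^\infty H_{k+1}(t)\,dt
\qquad\text{whenever } x\geq0 \text{ and } ax+b\geq0 .
\end{equation}

\section{Criteria for the iterated failure rate ordering}
\label{sec:ord}
We shall only keep track of signs at a few points.

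\begin{definition}
An $n$-alternation of a function $u$ is a sequence of points $x_1<\cdots<x_n$ such that $(-1)^{n-i}u(x_i)\leq0$ for every $i$, that is,
$$
u(x_n)\leq0,\quad u(x_{n-1})\geq0,\quad u(x_{n-2})\leq0,\quad\ldots
$$
It is strict if all these inequalities are strict.
\end{definition}

Two functions are said to have the same sign if they are positive, zero and negative at the same points. Such functions have the same alternations.

\begin{lemma}
\label{lem:rolle}
Let $x_1<\cdots<x_n$, with $n\geq2$, be an $n$-alternation of $u$.
\begin{itemize}
\item[a)] If $u$ is continuous on $[x_1,x_n]$ and differentiable on $(x_1,x_n)$, then $u'$ has an $(n-1)$-alternation in $(x_1,x_n)$.
\item[b)] If $u(x)=\int_x^\infty h(t)\,dt$ for all $x\geq x_1$, with $h$ integrable, then $h$ has an $n$-alternation in $(x_1,\infty)$. It can be chosen strict if the given one is strict.
\end{itemize}
\end{lemma}

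\begin{proof}
Adding two consecutive inequalities of the alternation gives
\begin{equation}
\label{eq:diff}
(-1)^{n-i}\bigl(u(x_i)-u(x_{i+1})\bigr)\leq0,\qquad i<n .
\end{equation}
For a), the mean value theorem provides $t_i\in(x_i,x_{i+1})$ such that $(-1)^{n-1-i}u'(t_i)\leq0$. For b), put $x_{n+1}=\infty$ and $u(\infty)=0$, so that (\ref{eq:diff}) also holds for $i=n$. It says that the integral of $(-1)^{n-i}h$ over $(x_i,x_{i+1})$ is nonpositive, so $(-1)^{n-i}h(t_i)\leq0$ at some point $t_i$ of this interval. If the given alternation is strict, the integral is negative, and so is the integrand at some point.
\end{proof}

The next result is the one needed for the applications. Its hypothesis involves only the densities ($j=0$) or only the failure rates ($j=1$).

\begin{theorem}
\label{thm:crit}
Let $X$ and $Y$ have finite moments of all orders and densities that are positive and differentiable on $(0,\infty)$, and fix $j\in\{0,1\}$. Suppose that, for every $a>0$ and $b\geq0$, the function
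$$
R(x)=a\,r_{X,j}(ax+b)-r_{Y,j}(x),\qquad x>0,
$$
has the same sign as a differentiable function $Q$ such that
\begin{itemize}
\item[(i)] if $b=0$, then $Q'$ is positive;
\item[(ii)] if $b>0$, then $Q'$ has the same sign as a strictly increasing function.
\end{itemize}
Then, for every $s\geq1$, $c_s$ is strictly convex, and in particular $X\leIFR Y$.
\end{theorem}

\begin{proof}
Suppose that $c_s$ is not strictly convex, so that its inverse $g$ is not strictly concave. Then there are $0\leq x_1<x_2<x_3$ such that the chord $\ell(x)=ax+b$, which agrees with $g$ at $x_1$ and $x_3$, satisfies $\ell(x_2)\geq g(x_2)$. We may assume that $b\geq0$. Indeed, if $b<0$, replace $x_1$ by $0$: since $g(0)=0$, this raises the chord at $0$ and keeps it fixed at $x_3$, hence raises it at $x_2$. Also $a>0$, because $g$ is strictly increasing.

The function $H_0=\TX{s}\circ g-\TX{s}\circ\ell$ has the same sign as $\ell-g$, so $x_1,x_2,x_3$ is a $3$-alternation of $H_0$. If $b>0$, then $H_0(0)>0$, so $x_1>0$ and $0,x_1,x_2,x_3$ is a $4$-alternation. Let $n=3$ if $b=0$ and $n=4$ if $b>0$.

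Put $k=s-j$. By (\ref{eq:int}) and $k$ applications of Lemma~\ref{lem:rolle}\,b), $H_k$ has an $n$-alternation. Therefore so does the function of the same sign
$$
P(x)=\log\bigl(A_k\TY{j}(x)\bigr)-\log\bigl(B_k\TX{j}(ax+b)\bigr).
$$
(The alternation can contain the point $0$ only if $k=0$. In that case $j=1$ and $P$ is continuous at $0$.) As $P'=R$, Lemma~\ref{lem:rolle}\,a) gives an $(n-1)$-alternation of $R$ in $(0,\infty)$, hence of $Q$, and then an $(n-2)$-alternation of $Q'$.

If $b=0$, this is a point where $Q'\leq0$, contradicting (i). If $b>0$, it is a pair $t_1<t_2$ with $Q'(t_1)\geq0\geq Q'(t_2)$, contradicting (ii).
\end{proof}

The same lemma yields the general criterion of Arab and Oliveira, in which the densities need be neither positive nor smooth. It will not be used afterwards. Their hypothesis allows $H_k$ at most two changes of sign, and two only in the order ``$+,-,+$''. This amounts to forbidding the signs ``$-,+,-$'', that is, a strict $3$-alternation.

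\begin{theorem}[{\cite[Theorem~19]{AO}}]
\label{thm:AO}
Let $X$ and $Y$ be nonnegative random variables with densities, for which $c_s$ is defined, and let $1\leq k\leq s$. Suppose that, for every $a>0$ and $b\in\mathbb{R}$, $H_k$ has no strict $3$-alternation in $\{x>0:ax+b>0\}$. Then $X\leIFR Y$.
\end{theorem}

\begin{proof}
If $c_s$ is not convex, there are $0<z_1<z_2<z_3$ such that $c_s(z_2)$ lies strictly above the chord over $[z_1,z_3]$. This chord has positive slope, because $c_s$ is nondecreasing. Raising it slightly gives a line $m$ with $m>c_s$ at $z_1$ and $z_3$, and $m<c_s$ at $z_2$. Write $m^{-1}(x)=ax+b$ and $x_i=m(z_i)$, so that $0<x_1<x_2<x_3$ and $ax_1+b=z_1>0$. The values
$$
H_0(x_i)=\TY{s}(m(z_i))-\TY{s}(c_s(z_i)),\qquad i=1,2,3,
$$
are negative, positive and negative. By (\ref{eq:int}) and Lemma~\ref{lem:rolle}\,b), $H_k$ has a strict $3$-alternation in $(x_1,\infty)$, contrary to the hypothesis.
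\end{proof}

\section{Applications}
\label{sec:app}
For both families, the derivative $Q'$ in Theorem~\ref{thm:crit} will be
$$
D_p(x)=\frac{\alpha'-1}{(x+\beta)^p}-\frac{\alpha-1}{x^p},
\qquad\text{where }\beta=\frac ba,\quad p\in\{1,2\},\quad \alpha'>\alpha .
$$
This function satisfies (i) and (ii). Indeed, if $b=0$, then $D_p(x)=(\alpha'-\alpha)x^{-p}>0$. If $b>0$, dividing $D_p(x)$ by the positive number $x^{-p}-(x+\beta)^{-p}$ gives
$$
\frac{\alpha'-\alpha}{(1+\beta/x)^p-1}-(\alpha-1),
$$
which is strictly increasing in $x$.

\subsection{Two Gamma distributions}
Let $\Gamma(\alpha,\theta)$ be the distribution with density proportional to $x^{\alpha-1}e^{-x/\theta}$.

\begin{proposition}
\label{prop:gamma}
If $X\sim\Gamma(\alpha',\theta_1)$ and $Y\sim\Gamma(\alpha,\theta_2)$, with $\alpha'>\alpha>0$ and $\theta_1,\theta_2>0$, then $c_s$ is strictly convex, and so $X\leIFR Y$, for every $s\geq1$.
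\end{proposition}

\begin{proof}
Take $j=0$. We have $r_{Y,0}(x)=1/\theta_2-(\alpha-1)/x$, and similarly for $X$, so
$$
R(x)=\frac{a}{\theta_1}-\frac{1}{\theta_2}-\frac{\alpha'-1}{x+\beta}+\frac{\alpha-1}{x}.
$$
Thus $R'=D_2$, and Theorem~\ref{thm:crit} applies with $Q=R$.
\end{proof}

\subsection{Two Weibull distributions}
Let $W(\alpha,\theta)$ be the distribution with tail $e^{-(x/\theta)^\alpha}$.

\begin{proposition}
\label{prop:weibull}
If $X\sim W(\alpha',\theta_1)$ and $Y\sim W(\alpha,\theta_2)$, with $\alpha'>\alpha>0$ and $\theta_1,\theta_2>0$, then $c_s$ is strictly convex, and so $X\leIFR Y$, for every $s\geq1$.
\end{proposition}

\begin{proof}
Take $j=1$. We have $r_{Y,1}(x)=\alpha\theta_2^{-\alpha}x^{\alpha-1}$, and similarly for $X$, so $R$ has the same sign as
$$
Q(x)=\log\frac{a\,r_{X,1}(ax+b)}{r_{Y,1}(x)}
=(\alpha'-1)\log(x+\beta)-(\alpha-1)\log x+\text{constant}.
$$
Thus $Q'=D_1$, and Theorem~\ref{thm:crit} applies.
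\end{proof}

\subsection{Some consequences}
Since the convexity is strict, the two propositions determine the order within each family.

\begin{corollary}
\label{cor:iff}
Let $X$ and $Y$ be both Gamma or both Weibull distributed, with shapes $\alpha'>0$ and $\alpha>0$, respectively, and arbitrary scales. For every integer $s\geq1$, we have $X\leIFR Y$ if and only if $\alpha'\geq\alpha$.
\end{corollary}

\begin{proof}
If $\alpha'>\alpha$, then $c_s$ is strictly convex. If $\alpha'<\alpha$, the same holds for its inverse, so $c_s$ is strictly concave. If $\alpha'=\alpha$, then $c_s$ is linear, because $\overline{T}_{\theta X,s}(x)=\TX{s}(x/\theta)$ for every $\theta>0$, by induction on $s$.
\end{proof}

The monotonicity of the iterated failure rates, which in \cite{AO} is an input to the ordering results, now follows from them.

\begin{corollary}[{\cite[Theorems~7 and~9]{AO}}]
For every integer $s\geq1$, a Gamma or Weibull variable $X$ is $s$-IFR if its shape is at least $1$, and $s$-DFR if its shape is at most $1$.
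\end{corollary}

\begin{proof}
Let $Y$ be standard exponential, which belongs to both families and has shape $1$. Then $\TY{s}(x)=e^{-x}$, so $c_s=-\log\TX{s}$ and $c_s'=r_{X,s}$. By the previous proof, $c_s$ is convex in the first case and concave in the second.
\end{proof}

\begin{remark}
Theorem~\ref{thm:crit} also gives a short proof that $W(\alpha,\theta_1)$ is more $s$-IFR than $\Gamma(\alpha,\theta_2)$ when $\alpha>1$, which is \cite[Proposition~6.1]{AHO20}. Rescaling does not affect the convexity of $c_s$, so take $\theta_1=\theta_2=1$. With $j=0$ and $Q=R$ we find
$$
\frac{(x+\beta)^2}{\alpha-1}\,Q'(x)=\alpha(ax+b)^\alpha+1-\Bigl(1+\frac\beta x\Bigr)^2 ,
$$
which is strictly increasing in $x$, and positive when $b=0$.
\end{remark}

\end{document}
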